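# A Short Proof of Asymptotic Normality for Local Maximum Likelihood Estimation of Volatility Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Avramidis (2002) states that the local linear maximum likelihood estimator of the volatility function in a first-order autoregression with known error density is asymptotically normal, whether the mean function is known or estimated. We give one short proof for both cases, without quoting any central limit theorem. We assume smoothness, stationarity, summable strong mixing coefficients and a bandwidth with $h\to0$ and $nh^2\to\infty$. We also assume the original domination condition, read as holding uniformly near the true parameter and as bounding a moment of the score of order greater than two. The consistent root of the likelihood equation is then asymptotically normal about a non-random centre. It is asymptotically normal about the originally stated centre if $nh^7\to0$. An example shows that this last restriction, which the original statement omits, cannot be removed.

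KEY WORDS: Local likelihood, volatility, kernel, martingale difference, asymptotic normality

## 1 Introduction

The volatility function of a time series describes how the conditional variance depends on the past. Härdle and Tsybakov (1997) and Fan and Yao (1998) estimate it by local least squares. When the error density is known, local likelihood can be used instead. Aerts and Claeskens (1997) develop multiparameter local likelihood for independent data, Yu and Jones (2004) study likelihood-based variance estimation, and Jin, Su and Xiao (2015) adapt to an unknown error density.

Our subject is the limit theorem of Avramidis (2002) for autoregressions. His proof, modelled on Cai, Fan and Yao (2000), treats the score as a general mixing sum. It separates short and long lags, bounds the long ones by Davydov's inequality, tunes the cut-off to the bandwidth, and then quotes a central limit theorem for mixing processes. The existence of the estimator and the remainder in the Taylor expansion of the score are not treated, and the case of unknown mean is only indicated.

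We show that this apparatus can be dropped. At the true curve the score is a sum of independent errors with predictable weights, and its characteristic function can be computed by telescoping. Passing from the curve to the approximating line adds terms whose conditional means are uniformly $O(h^2)$. These are so small that the elementary covariance bound for bounded variables disposes of them. A single linearization, applied to the score and to its expectation, then gives existence, bias and normality.

The individual devices are known. Centring the local score at the true curve is used by Kristensen and Lee (2019), whose argument is the closest to ours. They localize in time, so that their kernel weights are non-random. Martingale decompositions of kernel sums are surveyed by Zhao (2008, section 8.3). Lemma 2 is a special case of the martingale central limit theorem (Hall and Heyde, 1980), and we prove it by the classical stopping argument. The construction of the root is in the spirit of Foutz (1977), and centring at a zero of the expected score goes back at least to Huber (1967). Our contribution is to combine these into a short and complete proof.

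Two points in the original statement need attention.

- **The centring.** No upper bound is placed on the rate of the bandwidth, and without one the stated centring is wrong. We prove normality about a correct centre for every bandwidth originally allowed. The stated centring follows when $nh^7\to0$, which includes the usual choice $h\asymp n^{-1/5}$.
- **The domination condition.** It contains a parameter whose range is not given, and we take that range to include a neighbourhood of the true value. We read its exponent $\delta>2$ as a moment condition on the score, as the original proof does. This second reading is not needed when $nh^5=O(1)$.

Section 2 sets up the model. Sections 3 and 4 state the results for known and unknown mean, and section 5 gives the counterexample. The conditions and the proof are in the Appendix.

## 2 The model and the local likelihood function

Let $\{Y_t\}$ be strictly stationary, with marginal density $p$, and suppose that

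$$Y_t=m(Y_{t-1})+\sigma(Y_{t-1})\varepsilon_t,\qquad \sigma>0. \tag{1}$$

The errors are i.i.d. with mean zero, variance one and known density $f$. Each $\varepsilon_t$ is independent of the $\sigma$-field $\mathcal F_{t-1}$ generated by $\{Y_j:j<t\}$. Put $s=\log\sigma$, fix a point $y$, and let $s_\theta(x)=\theta_1+\theta_2(x-y)$. We treat two cases together.

- *Known mean.* Put $k=1$, $\eta=s$, $m_\theta=m$ and $G=\mathrm{diag}(1,h)$. The true parameter is $\theta_0=(\alpha,\beta)^T=(s(y),s'(y))^T$.
- *Unknown mean.* Put $k=2$, $\eta=(s,m)^T$, $m_\theta(x)=\theta_3+\theta_4(x-y)$ and $G=\mathrm{diag}(1,h,1,h)$. The true parameter is $\theta_0=(\alpha,\beta,\gamma,\zeta)^T$, with $\gamma=m(y)$ and $\zeta=m'(y)$.

For a kernel $K$ and $U_t=(Y_{t-1}-y)/h$, the local log-likelihood is

$$l_n(\theta)=\frac1h\sum_{t=1}^n\Big\{\log f\Big(\frac{Y_t-m_\theta(Y_{t-1})}{e^{s_\theta(Y_{t-1})}}\Big)-s_\theta(Y_{t-1})\Big\}K(U_t). \tag{2}$$

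The estimator solves $\nabla l_n(\hat\theta)=0$. We call it consistent if $G(\hat\theta-\theta_0)\to0$ in probability.

Suppose that the fitted value of $\eta$ at $x=Y_{t-1}$ is $\eta(x)+d$. By (1), the term in braces in (2) equals $\ell_x(d,\varepsilon_t)-s(x)$, where

$$\ell_x(d,z)=\log f\big(e^{-d_1}\{z-d_2/\sigma(x)\}\big)-d_1, \tag{3}$$

and $d_2$ is omitted if $k=1$. Write $\psi_x$, $\dot\psi_x$ and $\ddot\psi_x$ for the first three derivatives of $\ell_x$ in $d$. With $\tilde q=f'/f$ and $\tilde g(z)=1+z\tilde q(z)$,

$$\psi_x(0,z)=-\big(\tilde g(z),\ \tilde q(z)/\sigma(x)\big)^T,$$

where only the first entry is present if $k=1$. Define

$$\Omega(x)=E\,\psi_x(0,\varepsilon)\psi_x(0,\varepsilon)^T,\qquad W(x)=p(x)\Omega(x).$$

Finally, let $\mu_j=\int u^jK(u)du$, $\nu_j=\int u^jK^2(u)du$, $S=\mathrm{diag}(1,\mu_2)$ and $S^*=\mathrm{diag}(\nu_0,\nu_2)$.

## 3 Asymptotic properties when the mean function is known

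Put

$$b_1=\frac{\mu_2}{2}s''(y),\qquad b_2=\frac{\mu_4}{6\mu_2}s'''(y),\qquad \kappa=\frac{\mu_4-\mu_2^2}{2\mu_2}\,\frac{p'(y)}{p(y)}\,s''(y).$$

**Theorem 1** *Let $m$ be known and let conditions A1–A4 of the Appendix hold.*

*a. There is $r>0$ such that, with probability tending to one, the likelihood equation has exactly one solution $\hat\theta$ in $\{|G(\theta-\theta_0)|\le r\}$. It maximizes $l_n$ on this set and is consistent.*

*b. There are non-random $b_{1,h}=b_1+o(h)$ and $b_{2,h}=b_2+\kappa+o(1)$ such that*

$$\begin{pmatrix}\sqrt{nh}\,(\hat\alpha-\alpha-h^2b_{1,h})\\ \sqrt{nh^3}\,(\hat\beta-\beta-h^2b_{2,h})\end{pmatrix}\xrightarrow{D}N(0,\Sigma),\qquad \Sigma=\frac{S^{-1}S^*S^{-1}}{p(y)\int\tilde g^2f}.$$

*c. If $nh^7\to0$, the same limit holds with every $b_{j,h}$ replaced by $b_j$. When $\kappa\ne0$, this replacement is valid only if $nh^7\to0$.*

By part a, the theorem applies to every consistent sequence of roots. It also applies to the unique root whenever there is only one.

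The limit in part c is that of Theorem 1 of Avramidis (2002). His variance contains the factor $\int\tilde g^2f/(\int\tilde sf)^2$, with $\tilde s(z)=z\tilde g'(z)$. This agrees with ours because $\int\tilde sf=-\int\tilde g^2f$, by (5) below. The constant $\kappa$ is the design term familiar from the slope of a local linear least squares fit (Fan and Gijbels, 1996).

**Corollary 1** *Under the conditions of Theorem 1, if $nh^7=O(1)$, then $\hat\sigma^2(y)=e^{2\hat\alpha}$ satisfies*

$$\sqrt{nh}\,\{\hat\sigma^2(y)-\sigma^2(y)-2h^2\sigma^2(y)b_1\}\xrightarrow{D}N\Big(0,\ \frac{4\sigma^4(y)\nu_0}{p(y)\int\tilde g^2f}\Big).$$

This follows from part b and the expansion $e^{2\hat\alpha}=\sigma^2(y)\{1+2(\hat\alpha-\alpha)\}+O_p(h^4+(nh)^{-1})$.

## 4 Asymptotic properties when the mean function is unknown

Keep $b_1$ and $b_2$, and put

$$b_3=\frac{\mu_2}{2}m''(y),\qquad b_4=\frac{\mu_4}{6\mu_2}m'''(y),\qquad \kappa=\frac{\mu_4-\mu_2^2}{2\mu_2}W(y)^{-1}W'(y)\eta''(y).$$

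Now $\kappa=(\kappa_1,\kappa_2)^T$. For $k=1$ the same formula gives the constant of section 3.

**Theorem 2** *Let $m$ be unknown and let A1–A4 hold. Then part a of Theorem 1 holds for $\hat\theta=(\hat\alpha,\hat\beta,\hat\gamma,\hat\zeta)^T$, and*

$$\begin{pmatrix}\sqrt{nh}\,(\hat\alpha-\alpha-h^2b_{1,h})\\ \sqrt{nh^3}\,(\hat\beta-\beta-h^2b_{2,h})\\ \sqrt{nh}\,(\hat\gamma-\gamma-h^2b_{3,h})\\ \sqrt{nh^3}\,(\hat\zeta-\zeta-h^2b_{4,h})\end{pmatrix}\xrightarrow{D}N(0,\Sigma),\qquad \Sigma=\frac{\Omega(y)^{-1}}{p(y)}\otimes S^{-1}S^*S^{-1},$$

*for non-random $b_{2j-1,h}=b_{2j-1}+o(h)$ and $b_{2j,h}=b_{2j}+\kappa_j+o(1)$, $j=1,2$. Part c of Theorem 1 holds for this limit as well.*

In the notation of Avramidis (2002), $\Omega(y)$ has entries $\omega_1,\omega_2,\omega_3$, and $\Lambda=E\dot\psi_y(0,\varepsilon)$ has entries $\lambda_1,\lambda_2,\lambda_3$. The blocks displayed in his Theorem 2 are those of

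$$p(y)^{-1}\Lambda^{-1}\Omega(y)\Lambda^{-1}\otimes S^{-1}S^*S^{-1}.$$

This is our $\Sigma$, since $\Lambda=-\Omega(y)$ by (5).

His adaptiveness result also follows. If $f$ is symmetric, then $\tilde g$ is even and $\tilde q$ is odd, so $\Omega$ is diagonal. Whenever $\Omega$ is diagonal, $\kappa_1$ and the upper left block of $\Sigma$ are those of Theorem 1.

## 5 An example

Take standard normal errors, known mean $m=0$, $s(x)=\sin x$ and $y=1$. Every transition density is at least $e^{-2}$ times the $N(0,e^{-2})$ density. This is Doeblin's condition, so the chain has a stationary version with geometrically decreasing mixing coefficients.

The density $p$ is a mixture of centred normal densities with variances in $[e^{-2},e^2]$. Hence it is smooth and positive, and $p'(1)<0$. For bounded $\theta$ and $x$, all the functions that have to be dominated are bounded by a polynomial times a normal density. Thus the model satisfies both our conditions and the original ones. Moreover $l_n$ is concave, so no choice between roots arises.

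Since $s''(1)<0$ and $\mu_4>\mu_2^2$, we have $\kappa>0$. The bandwidth $h=n^{-1/7}$ meets the original requirements $h\to0$ and $\liminf nh^4>0$, but Theorem 1b gives

$$\sqrt{nh^3}\,(\hat\beta-\beta-h^2b_2)\xrightarrow{D}N(\kappa,\Sigma_{22}).$$

For $h=n^{-1/8}$ the left side tends to infinity in probability. The original statement therefore needs either the centring of part b or a restriction on the bandwidth.

## Appendix

### Regularity conditions

We write $C$ for a generic constant and $|\cdot|$ for the Euclidean or operator norm.

**A1** (i) Near $y$, $\eta$ has three continuous derivatives and $p$ has one, and $p(y)>0$. The density $f$ is positive and has three continuous derivatives. The identity $\int e^{\ell_y(d,z)}dz=1$ may be differentiated twice under the integral sign at $d=0$.

(ii) For some $\rho_0>0$, $\ E\sup_{|d|\le\rho_0}\{|\dot\psi_y(d,\varepsilon)|+|\ddot\psi_y(d,\varepsilon)|\}<\infty$.

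(iii) For some $\delta>2$, $\ \sup_{|d|\le\rho_0}E|\psi_y(d,\varepsilon)|^\delta<\infty$.

**A2** $K$ is a continuous symmetric density with bounded support.

**A3** The strong mixing coefficients $a(j)$ of $\{Y_t\}$ satisfy $\sum_j a(j)<\infty$.

**A4** $h\to0$ and $nh^2\to\infty$.

**Remarks** We compare these with conditions C1–C4 of Avramidis (2002). A1(i) and A2 are among his assumptions. A3 and A4 are weaker than his $\sum j^2a(j)^{1-2/\delta}<\infty$ and $\liminf nh^4>0$.

A1(ii) follows from his C1(ii), or C1(ii)′ if $k=2$, when $\theta$ ranges over a neighbourhood of $\theta_0$. Let $w=\{y_1-m_\theta(x)\}e^{-s_\theta(x)}$ and let $f(y_1|x)$ be the transition density. His condition bounds $\chi(w)f(y_1|x)$ and its $x$-derivatives by an integrable function of $y_1$. Here $\chi=\tilde s$ if $k=1$, and $\chi=\tilde s,\tilde g',\tilde q'$ if $k=2$.

Up to powers of $e^{-d_1}/\sigma(x)$, these $\chi(w)$ are the entries of $\dot\psi_x$. Setting $x=y$ and varying the intercepts therefore bounds $\dot\psi_y$. The first $x$-derivative at $x=y$ is affine in the slopes, with coefficients $f(y_1|y)\,\partial\chi(w)/\partial d_j$. Subtracting its values at two slopes bounds these coefficients, and hence $\ddot\psi_y$.

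A1(iii) is the part of the same condition that involves $\delta$. As printed, the exponent falls on the product of the score and the transition density. The proof of his Lemma 2 uses it as a bound on the conditional $\delta$-th moment of the score, and we adopt that meaning.

### Proof of theorems 1 and 2

We have $\ell_x(d,z)=\ell_y(D_xd,z)$, where $D_x=\mathrm{diag}(1,\sigma(y)/\sigma(x))$ if $k=2$ and $D_x=1$ if $k=1$. So A1 provides $\rho>0$ and a function $M$ such that, for $x$ near $y$ and $|d|\le\rho$,

$$|\psi_x(d,z)|+|\dot\psi_x(d,z)|+|\ddot\psi_x(d,z)|\le M(z),\qquad EM(\varepsilon)<\infty,\qquad E|\psi_x(d,\varepsilon)|^\delta\le C. \tag{4}$$

Differentiating $\int e^{\ell_x(d,z)}dz=1$ gives

$$E\psi_x(0,\varepsilon)=0,\qquad E\dot\psi_x(0,\varepsilon)=-\Omega(x). \tag{5}$$

The matrix $\Omega(y)$ is positive definite. Indeed, if $a\tilde g+b\tilde q=0$, then $(az+b)f(z)$ has derivative zero. Being integrable, it vanishes, and so $a=b=0$.

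Write $x=y+hu$. We call the set of $x$ with $K(u)>0$ the *window*. It contains $Y_{t-1}$ with probability at most $Ch$. Put $Z(u)=I_k\otimes(1,u)$ and $v=G(\theta-\theta_0)$. The error of the fitted line at $x$ is

$$d_h(u,v)=Z(u)v-\{\eta(y+hu)-\eta(y)-hu\,\eta'(y)\},$$

and $|d_h(u,v)|\le C(|v|+h^2)$ in the window. By (3), the gradient of $l_n/n$ in $v$ is

$$\Psi_n(v)=\frac1{nh}\sum_{t=1}^nK(U_t)Z(U_t)^T\psi_{Y_{t-1}}\big(d_h(U_t,v),\varepsilon_t\big).$$

We need two lemmas. The first contains our only use of mixing, and is applied entrywise to vectors and matrices.

**Lemma 1** *Let the real functions $F_n(x,z)$ vanish for $x$ outside the window, and put $T_n=\sum_{t=1}^n\{F_n(Y_{t-1},\varepsilon_t)-EF_n(Y_{t-1},\varepsilon_t)\}$. Under A1–A4:*

*a. $ET_n^2\le Cn\big\{h\sup_xEF_n(x,\varepsilon)^2+\sup_x|EF_n(x,\varepsilon)|^2\big\}$.*

*b. If $|F_n(x,z)|\le B(z)$ with $EB(\varepsilon)<\infty$, then $T_n=o_p(nh)$.*

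**Proof.** a. Let $\phi(x)=EF_n(x,\varepsilon)$. The variables $F_n(Y_{t-1},\varepsilon_t)-\phi(Y_{t-1})$ are martingale differences and vanish outside the window. Their orthogonality gives the first term. For the second, use A3 and

$$|\mathrm{Cov}(\phi(Y_0),\phi(Y_j))|=\Big|\iint\mathrm{Cov}\big(1_{\{\phi(Y_0)>\xi\}},1_{\{\phi(Y_j)>\xi'\}}\big)d\xi\,d\xi'\Big|\le4a(j)\sup\phi^2 .$$

b. Split $F_n$ according to whether $B(z)\le L$. By part a, the bounded piece contributes $O_p(\sqrt n)$, which is $o_p(nh)$ by A4. The other piece contributes at most $Cnh\,E[B(\varepsilon)1_{\{B(\varepsilon)>L\}}]$ in absolute mean. Let $L\to\infty$. ∎

**Lemma 2** *Under A1–A4,*

$$N_n=\frac1{\sqrt{nh}}\sum_{t=1}^nK(U_t)Z(U_t)^T\psi_{Y_{t-1}}(0,\varepsilon_t)\xrightarrow{D}N\big(0,\,W(y)\otimes S^*\big).$$

**Proof.** Fix $\tau\in\mathbb R^{2k}$. Then $\tau^TN_n=\sum_tw_t^T\xi_t$, where

$$\xi_t=\psi_y(0,\varepsilon_t),\qquad w_t=(nh)^{-1/2}K(U_t)D_{Y_{t-1}}Z(U_t)\tau .$$

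The weight $w_t$ is $\mathcal F_{t-1}$-measurable, with $|w_t|\le C(nh)^{-1/2}$ and $\sum_tE|w_t|^2\le C$. Put $c_t=\frac12w_t^T\Omega(y)w_t$ and $Q_t=c_1+\dots+c_t$. By Lemma 1b,

$$Q_n=\tfrac12\int K^2(u)\,\tau^TZ(u)^TW(y+hu)Z(u)\tau\,du+o_p(1)\xrightarrow{P}Q=\tfrac12\tau^T\{W(y)\otimes S^*\}\tau .$$

Replace $w_t$ by $w_t1_{\{Q_t\le Q+1\}}$. This preserves the properties of the weights and, with probability tending to one, changes none of them. We may therefore assume that $Q_n\le Q+1$.

The characteristic function of $\xi_t$ satisfies $\varphi(w)=e^{-w^T\Omega(y)w/2}+o(|w|^2)$ as $w\to0$. Hence $R_t=\exp(i\sum_{j\le t}w_j^T\xi_j+Q_t)$, with $R_0=1$, satisfies

$$|E(R_t-R_{t-1}\mid\mathcal F_{t-1})|=e^{Q_t}|\varphi(w_t)-e^{-c_t}|\le o(1)\,|w_t|^2,$$

where the $o(1)$ is non-random and free of $t$. Summing over $t$ gives $ER_n\to1$. Since $Q_n$ is bounded and tends to $Q$ in probability, $E\exp(i\tau^TN_n)\to e^{-Q}$. ∎

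The theorems now follow in three steps.

**Step 1: linearization.** Let $J=W(y)\otimes S$, and let $\lambda>0$ be its smallest eigenvalue. By (5) and Lemma 1b,

$$J_n=-\frac1{nh}\sum_tK(U_t)Z(U_t)^T\dot\psi_{Y_{t-1}}(0,\varepsilon_t)Z(U_t)\xrightarrow{P}J,$$

$$L_n=\frac1{nh}\sum_tK(U_t)M(\varepsilon_t)\xrightarrow{P}p(y)EM(\varepsilon),$$

and the expectations have the same limits. By (4) and the mean value theorem, for $v$ in a fixed small ball and $n$ large,

$$|\dot\Psi_n(v)+J_n|\le C(|v|+h^2)L_n,\qquad |\Psi_n(0)-N_n/\sqrt{nh}|\le Ch^2L_n. \tag{6}$$

Thus $\Psi_n(0)=o_p(1)$. Moreover, for a small fixed $r$, with probability tending to one,

$$\sup_{|v|\le r}|\dot\Psi_n(v)+J|\le\lambda/2,\qquad |\Psi_n(0)|\le\lambda r/2 .$$

On this event the map $v\mapsto v+J^{-1}\Psi_n(v)$ sends the ball $|v|\le r$ into itself and has Lipschitz constant at most $1/2$. So $\Psi_n$ has exactly one zero $\hat v$ in the ball, and $|\hat v|\le2|\Psi_n(0)|/\lambda=o_p(1)$. The Hessian $\dot\Psi_n$ is negative definite on the ball, so $\hat v$ is the maximizer there. This proves part a.

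Let $\bar\Psi_n=E\Psi_n$, which by (4) may be differentiated under the expectation. Take expectations in (6), using $EN_n=0$. The same argument then gives a non-random zero $\bar v\to0$ of $\bar\Psi_n$.

Now let $v_n\to0$ be non-random. Integrating the derivatives along the segments from $v_n$ to the two zeros, and using (6), we obtain

$$\hat v-v_n=\{J^{-1}+o_p(1)\}\Psi_n(v_n),\qquad \bar v-v_n=\{J^{-1}+o(1)\}\bar\Psi_n(v_n). \tag{7}$$

**Step 2: bias.** Let $v^\circ=h^2G(b_1,\dots,b_{2k})^T$. By Taylor's theorem, uniformly in the window,

$$-d_h(u,v^\circ)=\frac{h^2}2(u^2-\mu_2)\,\eta''(y)+\frac{h^3}6\Big(u^3-\frac{\mu_4}{\mu_2}u\Big)\eta'''(y)+o(h^3). \tag{8}$$

By (4) and (5), $E\psi_x(d,\varepsilon)=-\Omega(x)d+O(|d|^2)$ uniformly for $x$ near $y$. Therefore

$$\bar\Psi_n(v^\circ)=-\int K(u)Z(u)^T\{W(y)+huW'(y)\}\,d_h(u,v^\circ)\,du+o(h^3).$$

Both polynomials in (8) are orthogonal to $1$ and $u$ under $K$, so their products with $W(y)$ integrate to zero. What remains is

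$$\bar\Psi_n(v^\circ)=\frac{h^3}2(\mu_4-\mu_2^2)\,\{W'(y)\eta''(y)\}\otimes(0,1)^T+o(h^3).$$

The second relation in (7) now gives

$$\bar v=v^\circ+h^3\,\kappa\otimes(0,1)^T+o(h^3). \tag{9}$$

Define the $b_{j,h}$ by $\bar v=h^2G(b_{1,h},\dots,b_{2k,h})^T$. Then (9) is the expansion asserted in the theorems.

**Step 3: normality.** We have

$$\sqrt{nh}\,\Psi_n(\bar v)-N_n=\frac1{\sqrt{nh}}\sum_tF_n(Y_{t-1},\varepsilon_t), \tag{10}$$

where $F_n(x,z)=K(u)Z(u)^T\{\psi_x(d_h(u,\bar v),z)-\psi_x(0,z)\}$. The sum has mean zero, because $\bar\Psi_n(\bar v)=0$ and $EN_n=0$.

Since $\bar v=O(h^2)$, (4) gives $|F_n(x,z)|\le Ch^2M(z)$ and $E|F_n(x,\varepsilon)|^\delta\le C$. By Hölder's inequality, uniformly in $x$,

$$E|F_n(x,\varepsilon)|^2\le\{E|F_n(x,\varepsilon)|\}^{\frac{\delta-2}{\delta-1}}\{E|F_n(x,\varepsilon)|^\delta\}^{\frac1{\delta-1}}\to0 .$$

By Lemma 1a, the second moment of (10) is $o(1)+O(h^3)$. The first relation in (7), with $v_n=\bar v$, and Lemma 2 yield

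$$\sqrt{nh}\,(\hat v-\bar v)=J^{-1}N_n+o_p(1)\xrightarrow{D}N\big(0,\ W(y)^{-1}\otimes S^{-1}S^*S^{-1}\big).$$

This is the limit in both theorems.

Finally, by (9), replacing $\bar v$ by $v^\circ$ shifts the left side by the non-random vector $\sqrt{nh^7}\{\kappa\otimes(0,1)^T+o(1)\}$. The limit is unchanged exactly when this vector tends to zero, which proves part c. ∎

**Remark** If $nh^5=O(1)$, then A1(iii) can be replaced by finiteness of $\Omega(y)$, which the formula for $\Sigma$ already presupposes. The moment of order $\delta$ was needed only to bound (10). In this range, Lemma 1b applied to $F_n/h^2$ shows directly that (10) is $o_p(\sqrt{nh^5})=o_p(1)$.

## References

Aerts, M. and G. Claeskens (1997). Local polynomial estimation in multiparameter likelihood models. *Journal of the American Statistical Association 92*, 1536–1545.

Avramidis, P. (2002). Local maximum likelihood estimation of volatility functions. Manuscript, London School of Economics.

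Cai, Z., J. Fan, and Q. Yao (2000). Functional-coefficient regression models for nonlinear time series. *Journal of the American Statistical Association 95*, 941–956.

Fan, J. and I. Gijbels (1996). *Local Polynomial Modelling and Its Applications*. London: Chapman and Hall.

Fan, J. and Q. Yao (1998). Efficient estimation of conditional variance functions in stochastic regression. *Biometrika 85*, 645–660.

Foutz, R. V. (1977). On the unique consistent solution to the likelihood equations. *Journal of the American Statistical Association 72*, 147–148.

Hall, P. and C. C. Heyde (1980). *Martingale Limit Theory and Its Application*. New York: Academic Press.

Härdle, W. and A. Tsybakov (1997). Local polynomial estimators of the volatility function in nonparametric autoregression. *Journal of Econometrics 81*, 223–242.

Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. *Proceedings of the Fifth Berkeley Symposium 1*, 221–233.

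Jin, S., L. Su, and Z. Xiao (2015). Adaptive nonparametric regression with conditional heteroskedasticity. *Econometric Theory 31*, 1153–1191.

Kristensen, D. and Y. J. Lee (2019). Local polynomial estimation of time-varying parameters in nonlinear models. arXiv:1904.05209.

Yu, K. and M. C. Jones (2004). Likelihood-based local linear estimation of the conditional variance function. *Journal of the American Statistical Association 99*, 139–144.

Zhao, Z. (2008). Parametric and nonparametric models and methods in financial econometrics. *Statistics Surveys 2*, 1–42.
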